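# One Snapshot Suffices: Identifying Lévy Particle Dynamics from the Tail of a Single Ensemble Observation

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the drift of a stochastic ordinary differential equation (SODE) with $\alpha$-stable noise can be identified from a single snapshot of the particle ensemble. The observation time is unknown, the initial distribution is arbitrary and unknown, and any bounded part of the snapshot may be missing. The drift is the gradient of an unknown potential. Outside a bounded set this potential is a polynomial with a radial leading term of degree at least four, and inside it is an arbitrary smooth function. For irrational $\alpha$, the tail of the snapshot determines $\alpha$ and the entire drift, in every dimension. For $\alpha>1$ and dimension at least two, any open window in the exterior region is enough. With Brownian noise the conclusion fails even if the tail is observed at all times. We also treat localized drifts that vary in time. There, the tail of one snapshot determines the initial distribution and all intermediate marginals exactly when the Lévy exponent is not an algebraic function. For isotropic noise this means that $\alpha$ is irrational.

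## Introduction

Dynamics are usually inferred by comparing a system with itself at different times. When individual particles cannot be followed, one compares distributions. Yang, Daskalakis and Karniadakis [1] formulate this as ensemble regression: the drift, the noise and the initial distribution are adjusted until the marginals of the model match a few unpaired snapshots. The basic question for such a method is whether a perfect match forces the correct dynamics.

Two difficulties reported in [1] motivate this paper. In the Lévy experiments, heavy tails disrupted the training and were suppressed by a bounded map. In a Brownian experiment with snapshots truncated to a half-plane, a four-parameter drift was recovered but a neural network drift was not.

Truncation can be a real obstruction for Brownian noise. Take two potentials that agree outside a ball and satisfy $\int e^{-V}=\int e^{-\tilde V}$. Start $dX_t=-\nabla V\,dt+\sqrt2\,dB_t$ and its counterpart for $\tilde V$ in equilibrium. The two ensembles then agree outside the ball forever.

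We show that heavy tails remove this obstruction, and also remove the need for a second snapshot. For stable noise of irrational index, the tail at one instant determines the hidden part of the distribution and all of its time derivatives at that instant. Gradient drifts are therefore identified. Neither equilibrium nor genericity of the initial distribution is assumed.

Existing nonparametric results use more data. Gradient drifts are determined by a continuum of marginals [2, 3]. Guan et al. [4] also identify the diffusivity, and show that three randomly timed marginals separate any countable family of candidates. Yu and Li [5] identify general autonomous coefficients from a continuum of marginals for a comeager set of initial densities. Inference from one snapshot is usually based on stationarity [6], as is the design of drifts with a prescribed Lévy equilibrium [7]. For local parabolic equations, a coefficient known on a subdomain can be recovered from the solution at one time, provided that the solution is observed throughout the domain [8]. To our knowledge, no earlier result recovers a nonparametric drift from one transient snapshot that misses the region where the drift is arbitrary.

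Several earlier ideas enter our work. The use of nonlocality to see into an unobserved region is central to the fractional Calderón problem [9]. The entanglement principle [10, 11] separates finitely many fractional powers of the Laplacian. Janno and Kian [12] and Janno [13] use irrationality of the order of a fractional *time* derivative to recover sources from boundary data on a time interval. Our Theorem 2 is a spatial counterpart of that idea. The leading tail exponent of Lévy flights in steep wells is known [14]. The main new ingredient is a rigidity principle for the iterates of a fractional Fokker–Planck operator with superlinear drift (Lemma 3), which needs no solution formula.

## Problem Setup

Let $L^\alpha_t$ be the isotropic stable process on $\mathbb R^d$, with $\mathbb E e^{i\xi\cdot L_t^\alpha}=e^{-t|\xi|^\alpha}$ and $0<\alpha<2$. A **confined model** is the SODE
$$dX_t=b(X_t)\,dt+dL^\alpha_t,\qquad b=P+g, \tag{1}$$
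together with an arbitrary initial law $\rho_0$ and an observation time $T>0$. Here $g\in C_c^\infty(\mathbb R^d;\mathbb R^d)$, and $P$ is a polynomial vector field of odd degree $m\ge3$ whose leading homogeneous part satisfies
$$x\cdot P_m(x)<0\qquad(x\ne0).$$
The leading part is *radial* if $P_m(x)=-\kappa|x|^{m-1}x$ with $\kappa>0$. This is automatic for $d=1$. Throughout we put
$$n=m-1,\qquad \beta=\alpha+n>2,\qquad \Lambda=(-\Delta)^{\alpha/2}.$$
A noise amplitude $\sigma$ can be absorbed into the unknown time $T$. In that case our results identify $b/\sigma^\alpha$.

Let $\rho_t$ be the law of $X_t$. The snapshot is $\rho_T$. Lemma 1 shows that the time derivatives $\rho^{(k)}=\partial_t^k\rho_t|_{t=T}$ are finite signed measures, and that
$$\rho^{(k+1)}=-\Lambda\rho^{(k)}-\nabla\cdot(b\rho^{(k)}). \tag{2}$$
These derivatives are not part of the data.

Objects belonging to a second model carry a tilde. We write $w(f)=\int f\,dw$, $\hat w(\xi)=w(e^{i\xi\cdot x})$ and $f_R=f(\cdot/R)$.

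## Confined Ensembles

**Theorem 1.** *Suppose that the snapshots $\rho_T$ and $\tilde\rho_{\tilde T}$ of two confined models agree outside some ball.*

1. *Then $\alpha=\tilde\alpha$ and $m=\tilde m$.*
2. *If both leading parts are radial, $P-\tilde P$ is a gradient, and $\alpha\notin\{2/3,1,4/3\}$, then $P=\tilde P$.*
3. *If $P=\tilde P$ and $\alpha$ is irrational, then for every $k\geq 0$*
$$\rho^{(k)}=\tilde\rho^{(k)},\qquad \nabla\cdot\big((b-\tilde b)\rho^{(k)}\big)=0\qquad\text{on }\mathbb R^d.$$
*If in addition $b-\tilde b$ is a gradient, then $b=\tilde b$.*

For $\alpha>1$ the tail need not be observed in full.

**Proposition 1.** *In a confined model with $\alpha>1$, the snapshot has a real analytic density outside $\operatorname{supp} g$.*

Combining these statements gives our main conclusion.

**Corollary 1.** *Consider the confined models with $b=-\nabla V$, where*
$$V=\kappa|x|^{m+1}+(\text{a polynomial of degree at most }m)+(\text{a function in }C_c^\infty),\qquad \kappa>0.$$
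*Suppose that two such models have snapshots that agree outside a ball, and that one of them has irrational index. Then they have the same index and the same drift.*

*If $d\ge2$ and both indices exceed $1$, it suffices that the snapshots agree on one nonempty open set outside a closed ball containing $\operatorname{supp}g\cup\operatorname{supp}\tilde g$. In particular, agreement on a half-space suffices.*

Part 2 of Theorem 1 covers the Lévy example of [1], where $d=1$, $b=x-x^3$ and $\alpha=3/2$. The tails of any one of its three snapshots identify $\alpha$ and the drift among all confining polynomials. Part 3 also applies to non-gradient drifts, but the gradient hypothesis in its last sentence cannot be dropped. Adding a compactly supported rotational field to a radially symmetric planar model changes no marginal.

The proof of part 3 rests on a conflict between two facts. The difference of the two snapshots has compact support, so by (2) the $k$-th time derivative of the difference involves at most $k$ applications of $\Lambda$. Each application creates a power tail, and the superlinear drift makes that tail heavier at every later step. However, all time derivatives are finite measures. We show that the cancellations needed for this would force one fixed derivative to involve arbitrarily many applications of $\Lambda$. Irrationality of $\alpha$ lets us count these applications from the tail exponents.

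Theorem 1 is proved in sections S1–S4, and Proposition 1 in section S5.

## Time-Dependent Drifts

Without confinement, one snapshot can retain the whole history of the ensemble. Fix $T>0$. A **localized model** is a weak solution of
$$dX_t=b(X_t,t)\,dt+dL_t,\qquad 0\le t\le T,$$
with the following properties for some $c,C>0$:

- The drift $b$ is continuous and $|b(x,t)|\le Ce^{-c|x|}$.
- The initial law satisfies $\rho_0(e^{c|x|})<\infty$.
- The noise $L$ is a symmetric $\alpha$-stable process, $0<\alpha<2$, with $\mathbb Ee^{i\xi\cdot L_t}=e^{-t\Psi(\xi)}$ and $\Psi(\xi)>0$ for $\xi\neq0$.

Call $\Psi$ *algebraic* if $Q(\xi,\Psi(\xi))\equiv0$ for some nonzero polynomial $Q$. We will see that $\Psi$ is never algebraic for irrational $\alpha$. For rational $\alpha$, the exponents $|\sigma^\top\xi|^\alpha$ and the finite sums $\sum_i|\theta_i\cdot\xi|^\alpha$ are algebraic, since they are integral over the ring of polynomials.

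We allow additive observation noise with a known law $\nu$ that has an exponential moment. Exact observations correspond to $\nu=\delta_0$.

**Theorem 2.** *Suppose that two localized models satisfy $\nu*\rho_T=\nu*\tilde\rho_T$ outside some ball. Then $\Psi=\tilde\Psi$. If $\Psi$ is not algebraic, then*
$$\rho_t=\tilde\rho_t\qquad\text{for every }t\in[0,T].$$
*If moreover $b-\tilde b$ is a spatial gradient at each time, then $b=\tilde b$.*

*Conversely, let $\Psi$ be algebraic, and fix finitely many observation times. There are two localized models with exponent $\Psi$, the same initial law and the same complete snapshots at those times, but with different curves of marginals. Their drifts are smooth and compactly supported, and can be taken to be gradients if $\Psi=|\xi|^\alpha$.*

For isotropic noise, a gradient drift depending on $d+1$ variables is therefore determined by one truncated snapshot when $\alpha$ is irrational. When $\alpha$ is rational, no finite number of complete snapshots suffices in general. The proof is in section S6 and the counterexample in section S7.

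## Summary and Discussion

The tail of one Lévy snapshot identifies nonparametric dynamics in a region where no particle is observed. In confined systems it determines an autonomous gradient drift for every initial distribution. In localized systems it determines the whole curve of marginals, and we have characterized the stable noises for which this holds.

These results concern exact distributions. They give no finite-sample guarantee, and the rational counterexamples suggest that the inversion is badly conditioned. Two questions remain open. The first is whether the last conclusion of Theorem 1 holds for rational $\alpha$, since our counterexamples use time-dependent drifts. The second is whether an unknown polynomial part is identifiable when its leading term is not radial.

## Supplementary Information

### S1. Time Regularity and Tails

Let $S_t$ be the Markov semigroup of (1), with generator $\mathcal L=-\Lambda+b\cdot\nabla$. We use the following estimate of Zhang [15, Theorem 1.1]. For a smooth drift with bounded gradient and $f\in C_b^1$,
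$$\|\nabla S_tf\|_\infty\le C_{d,\alpha}\,e^{t\|\nabla b\|_\infty}\,t^{-1/\alpha}\|f\|_\infty. \tag{3}$$

**Lemma 1.** *In a confined model, $t\mapsto\rho_t$ is $C^\infty$ on $(0,\infty)$ in total variation, and (2) holds in the sense of tempered distributions. The measure $\rho_T$ has full support. For large $R$,*
$$|\rho^{(k)}|(|x|\ge R)\le C_kR^{-\beta},\qquad \rho_T(|x|\ge R)\ge cR^{-\beta}.$$

*Proof.* **Step 1: a bound uniform in the starting point.** Let $U=(1+|x|^2)^{\alpha/4}$ and $p=2n/\alpha$. The function $\Lambda U$ is bounded, so $\mathcal LU\le C-cU^{1+p}$. In particular the process does not explode. Young's inequality gives
$$(\partial_t+\mathcal L)(t^{1+1/p}U)\le C\qquad(0\le t\le1).$$
By Itô's formula, Fatou's lemma and the Markov property,
$$\sup_x\mathbb P_x(|X_t|>R)\le C(1\wedge t)^{-1/p}R^{-\alpha/2}. \tag{4}$$

**Step 2: Hölder continuity in time.** Fix $t_0>0$, and take $f\in C_b^1$ with $|f|\le1$. For large $R$, choose a smooth drift equal to $b$ on $|x|\le2R$ and with $C^1$ norm at most $C_1R^m$. Let $S^R$ be its semigroup, and put $s=(4C_1R^m)^{-1}$.

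Start both processes at a point with $|x|\le R$. They coincide up to time $2s$ unless $\sup_{\tau\le2s}|L^\alpha_\tau|>1/2$, an event of probability at most $Cs$. Also,
$$\mathbb E(1\wedge|L^\alpha_h|)\le\mathbb E|L^\alpha_h|^{\alpha/2}=Ch^{1/2}.$$
Applying (3) to $S^R_sf$, we obtain for $h\le s$ and $|x|\le R$
$$|S_{s+h}f(x)-S_sf(x)|\le Cs+Cs^{-1/\alpha}(h/s+h^{1/2}).$$
Now apply $S_{t-s}$ and use (4). For $t\ge t_0$,
$$\|S_{t+h}f-S_tf\|_\infty\le C_{t_0}\big(R^{-\alpha/2}+s+s^{-1-1/\alpha}h^{1/2}\big).$$
Choose $R=h^{-\delta}$ with $1/\delta=4m(1+1/\alpha)$. In operator norm on finite measures we get
$$\|S^*_{t+h}-S^*_t\|\le C_{t_0}h^\lambda,$$
where $\lambda>0$ does not depend on $t_0$.

**Step 3: smoothness.** By the semigroup property, the $N$-th forward difference satisfies
$$\|\Delta_h^N\rho_t\|=\|(S^*_{t/N+h}-S^*_{t/N})^N\rho_0\|\le C_{N,t_0}h^{N\lambda}\qquad(t\ge t_0).$$
Take $\eta\in C_c^\infty(0,1)$ with integral one, and set
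$$F_\varepsilon(t)=\rho_t-(-1)^N\int\Delta^N_{\varepsilon y}\rho_t\,\eta(y)\,dy.$$
The unshifted term cancels, so $F_\varepsilon$ is a combination of mollifications of $\rho$. Thus $\|F_\varepsilon^{(j)}\|\le C\varepsilon^{-j}$ and $\|F_\varepsilon-\rho\|\le C\varepsilon^{N\lambda}$ on $[t_0,\infty)$.

The Landau–Kolmogorov inequality $\|G^{(k)}\|^2\le C\|G\|\|G^{(2k)}\|$ bounds the $k$-th derivative of $F_\varepsilon-F_{\varepsilon/2}$ by $C\varepsilon^{N\lambda/2-k}$. For large $N$ this is summable over dyadic $\varepsilon$. Hence $\rho$ is smooth, with derivative bounds independent of $\rho_0$. Differentiating Dynkin's formula gives (2).

**Step 4: tails.** Let $f$ be smooth, radial and nondecreasing in $|x|$. Take it equal to $0$ for $|x|\le1$ and to $1$ for $|x|\ge5$, with positive radial derivative for $2\le|x|\le4$. For large $R$,
$$I(R):=-\rho_t(P\cdot\nabla f_R)=-\partial_t\rho_t(f_R)-R^{-\alpha}\rho_t\big((\Lambda f)_R\big), \tag{5}$$
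and confinement gives
$$cR^n\rho_t(2R\le|x|\le4R)\le I(R)\le CR^n\rho_t(|x|\ge R). \tag{6}$$
By Step 3, $I(R)\le C$. Summing (6) dyadically gives $\rho_t(|x|\ge R)\le C_tR^{-n}$, uniformly in $\rho_0$. Any such uniform tail bound passes to the time derivatives, because
$$\partial_t^k\rho_t=S^*_{t/2}\big(\partial_s^k\rho_s|_{s=t/2}\big).$$
Since $n>\alpha$, equation (5) now shows that $R^\alpha I(R)$ is bounded uniformly in $\rho_0$. For each $\rho_0$ it tends to $-\Lambda f(0)>0$. Both tail estimates follow from (6).

**Step 5: support.** Suppose that $f\in C_c^\infty$ is nonnegative, nonzero, and supported in an open $\rho_T$-null set. Then $t\mapsto\rho_t(f)$ has a minimum at $T$. But its derivative there is
$$c_{d,\alpha}\iint f(y)|x-y|^{-d-\alpha}\,dy\,\rho_T(dx)>0,$$
a contradiction. ∎

### S2. A Rigidity Principle

On the Fourier side, $w\mapsto-\nabla\cdot(Pw)$ becomes
$$D=\sum_{j=0}^mD_j,\qquad D_j=i\xi\cdot P_j(-i\nabla_\xi),$$
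where $P_j$ is the part of $P$ of degree $j$. The operator $D_j$ changes the degree of a homogeneous function by $1-j$.

**Lemma 2.** *Let $a\in C^\infty(\mathbb R^d\setminus0)$ be homogeneous of non-integer degree $\gamma>0$. If $D_ma=0$ away from the origin, then $a=0$.*

*Proof.* The distribution $D_ma$ is supported at the origin and homogeneous of non-integer degree, so it vanishes. Write $a=\hat v$. The distribution $v$ is homogeneous of degree $-d-\gamma$ and smooth away from the origin [16, Theorems 7.1.16 and 7.1.18]. It satisfies $\nabla\cdot(P_mv)=0$.

By taking real and imaginary parts we may assume that $v$ is real. The locally Lipschitz field $P_m|v|$ is then divergence free on $\mathbb R^d\setminus0$. Its flux through the sphere of radius $r$ is
$$r^{n-\gamma}\int_{\mathbb S^{d-1}}|v(\theta)|\;\theta\cdot P_m(\theta)\,d\theta.$$
The flux is independent of $r$ and $\gamma\ne n$, so the integral vanishes. Confinement forces $v=0$ away from the origin. Hence $a$ is a polynomial. Its degree is not an integer, so $a=0$. ∎

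**Lemma 3.** *Let $\alpha$ be irrational, and let $w_0,w_1,\dots$ be finite signed measures. Suppose that $w_0$ has compact support and*
$$w_{k+1}=-\Lambda w_k-\nabla\cdot(Pw_k)+F_k\qquad(k\ge0),$$
*where each $F_k$ is a compactly supported distribution. Then every $w_k$ and every $F_k$ vanishes.*

*Proof.* Define functions $u_{l,k}$ on $\mathbb R^d\setminus0$ by $u_{0,0}=\hat w_0$, by $u_{l,0}=0$ for $l\ge1$, and by
$$u_{0,k+1}=Du_{0,k}+\hat F_k,\qquad u_{l,k+1}=Du_{l,k}-|\xi|^\alpha u_{l-1,k}\quad(l\ge1). \tag{7}$$
We call $l$ the level. Induction on $k$ gives
$$\hat w_k=\sum_lu_{l,k},\qquad u_{l,k}=0\ \text{ for }l>k. \tag{8}$$

Each $u_{0,k}$ is entire. Each $u_{l,k}$ is an entire function times $|\xi|^{l\alpha-2M}$ for some integer $M$. It is therefore a convergent sum of homogeneous terms, smooth away from the origin, whose degrees lie in $l\alpha+\mathbb Z$ and are bounded below. Different levels have no degree in common, because $\alpha$ is irrational. Since $\hat w_k$ is bounded near the origin, it follows that **no $u_{l,k}$ has a nonzero term of negative degree**.

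Give a term of degree $\gamma$ in $u_{l,k}$ the weight
$$\gamma+nk-l\beta.$$
In the second recursion of (7), both $D_m$ and multiplication by $|\xi|^\alpha$ preserve weight. The operators $D_j$ with $j<m$ increase it.

Suppose that some $u_{0,k}$ is nonzero. Weights at level zero are nonnegative integers, so there is a least weight $N$ among the nonzero terms of that level. By (7), no smaller weight occurs at any level. Let $a_{l,k}$ be the term of weight $N$ in $u_{l,k}$. Then
$$a_{l,k+1}=D_ma_{l,k}-|\xi|^\alpha a_{l-1,k}\qquad(l\ge1). \tag{9}$$
The degree of $a_{l,k}$ is $N-nk+l\beta$. For each fixed $l$, this term therefore vanishes for all large $k$.

Let $K$ be the largest $k$ with $a_{0,k}\ne0$. We claim that for every $l$,
$$a_{l,K}\ne0\qquad\text{and}\qquad a_{l,k}=0\ \text{ for }k>K.$$
Assume this for $l-1$. For $k>K$, equation (9) reads $a_{l,k+1}=D_ma_{l,k}$. Since $a_{l,k}$ eventually vanishes, Lemma 2 and descending induction give $a_{l,k}=0$ for all $k>K$. At $k=K$, equation (9) becomes
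$$D_ma_{l,K}=|\xi|^\alpha a_{l-1,K}\ne0.$$
This proves the claim.

For $l=K+1$ the claim contradicts (8). Hence all $u_{0,k}$ vanish. By (7) and (8), so do all $w_k$ and $F_k$. ∎

### S3. Expansion of the Tail

In this section $P_m=-\kappa|x|^nx$ and $\alpha\notin\{2/3,1,4/3\}$. Thus $\alpha,2\alpha,3\alpha\notin2\mathbb Z$.

**Remainders.** For a distribution $e$ defined outside a ball, write $e\in\mathcal O_r$ if there are $C$ and $N$ such that
$$|e(\varphi_R)|\le CR^{-r}\|\varphi\|_{C^N}$$
for all large $R$ and all $\varphi\in C_c^\infty(\frac12<|x|<2)$. Differentiation maps $\mathcal O_r$ to $\mathcal O_{r+1}$. Multiplication by a polynomial of degree $j$ maps it to $\mathcal O_{r-j}$.

**Terms.** A smooth function on $\mathbb R^d\setminus 0$ has *order* $\gamma$ if it is homogeneous of degree $-d-\gamma$. For $l=1,2,3$, let $H_l$ be the span of the functions
$$Y(x)|x|^{-d-a},\qquad a\in l\alpha+2\mathbb Z,$$
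where $Y$ is a homogeneous polynomial. We may take $Y$ harmonic. Each $H_l$ is closed under differentiation and under multiplication by polynomials.

The sum $H_1+H_2+H_3$ is direct. Indeed, terms from different spaces can have equal order only for $H_1$ and $H_3$ with $2\alpha$ an odd integer. In that case they have opposite parity under $x\mapsto-x$. Consequently, in an expansion modulo $\mathcal O_r$, the terms of order less than $r$ in each $H_l$ are uniquely determined.

**The action of $\Lambda$.** Let $Y$ be harmonic of degree $j$, and let $a>j$ with $a\notin2\mathbb Z$. The function $v=Y|x|^{-d-a}$ has a homogeneous extension $v^\sharp$ to $\mathbb R^d$ with Fourier transform
$$i^j\pi^{d/2}2^{j-a}\frac{\Gamma(j-a/2)}{\Gamma((d+a)/2)}\;Y(\xi)|\xi|^{a-2j}.$$
This is the formula in [17, Chapter III, §3], continued analytically in $a$. The constant is finite and nonzero.

Let $\Lambda_*v$ be the restriction of $\Lambda v^\sharp$ to $x\ne0$. For $v$ in $H_1$ or $H_2$, the formula shows that $\Lambda_*v$ is a nonzero multiple of $Y|x|^{-d-a-\alpha}$. We extend $\Lambda_*$ linearly. It commutes with derivatives, by analytic continuation in $a$.

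**The action of the drift.** Put $Av=-\nabla\cdot(P_mv)$. For $v$ of order $\gamma$,
$$Av=\kappa(n-\gamma)|x|^nv. \tag{10}$$

Part (a) of the next lemma is a form of the moment asymptotic expansion [18].

**Lemma 4.** *(a) Let $e\in\mathcal O_r$ be a distribution on $\mathbb R^d$, where $r>0$ is not an integer. Then there are constants $c_\mu$, with $c_0=-c_{d,\alpha}\,e(1)$, such that*
$$\Lambda e-\sum_{|\mu|<r}c_\mu\,\partial^\mu|x|^{-d-\alpha}\in\mathcal O_{r+\alpha}.$$

*(b) If $e\in\mathcal O_\beta$ and $Ae\in\mathcal O_r$ with $r>0$, then $e\in\mathcal O_{r+n}$.*

*Proof.* (a) A dyadic partition of unity defines the moments $e(x^\mu)$ for $|\mu|<r$. For $\varphi$ as above put $\psi=\Lambda\varphi$, so that
$$(\Lambda e)(\varphi_R)=R^{-\alpha}e(\psi_R).$$
The Taylor polynomial of $\psi$ at $0$ of degree $J=\lfloor r\rfloor$ contributes the stated sum, since
$$\partial^\mu\psi(0)=-c_{d,\alpha}\int\partial^\mu\varphi(x)\,|x|^{-d-\alpha}\,dx.$$

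Now consider the Taylor remainder of $\psi_R$ on the shell $|x|\approx2^i$, rescaled to unit size. We have $|\partial^\mu\psi(x)|\le C(1+|x|)^{-d-\alpha-|\mu|}$. Hence, for some $N'$, the $C^N$ norm of the remainder is at most
$$C\min\{(2^i/R)^{J+1},(2^i/R)^J\}\,\|\varphi\|_{C^{N'}}.$$
Multiplying by $2^{-ir}$ and summing gives $O(R^{-r})$. The remaining central ball contributes $O(R^{-J-1})$.

(b) Let $y(R)=(|x|^ne)(\varphi_R)$. Then $y(R)\to0$ because $\beta>n$. Moreover
$$\kappa Ry'(R)=(Ae)(\varphi_R)=O(R^{-r}).$$
Integrating from infinity gives $|x|^ne\in\mathcal O_r$, which is the assertion. ∎

**Lemma 5.** *For every $k\ge0$ there are $v_{l,k}\in H_l$ such that*
$$\rho^{(k)}-(v_{1,k}+v_{2,k}+v_{3,k})\in\mathcal O_{3\beta+2}.$$
*The terms of $v_{l,0}$ have order at least $l\beta$. For $k\ge1$, the terms of $v_{l,k}$ have order at least $l\beta+1$.*

*Let $z_l$ be the term of order $l\beta$ in $v_{l,0}$, and let $y_l$ be the term of order $l\beta+1$ in $v_{l,1}$. Then $z_l$ is a nonzero multiple of $|x|^{-d-l\beta}$, and*
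$$Az_3=\Lambda_*z_2,\qquad Ay_3=\Lambda_*y_2. \tag{11}$$

*Proof.* Outside a ball, equation (2) reads
$$A\rho^{(k)}=\rho^{(k+1)}+\Lambda\rho^{(k)}+\nabla\cdot\big((P-P_m)\rho^{(k)}\big). \tag{12}$$
Suppose that for all $k$ we have expansions with the stated lower bounds on the orders and with remainders in $\mathcal O_r$, where $\beta\le r\le3\beta+1$. By Lemma 1 this holds for $r=\beta$ with no terms. We improve $r$ to $r+1$.

Since $\beta>2$, we can choose a non-integer $r'$ with
$$r+1-\beta<r'<\min(r,3\beta).$$
Write $\rho^{(k)}=\sum v^\sharp+e$, where the sum runs over the terms of order less than $r'$. These terms belong to $H_1$ or $H_2$, and $e\in\mathcal O_{r'}$. Homogeneity gives $v^\sharp(1)=0$. Hence $e(1)$ equals $1$ for $k=0$ and $0$ for $k\geq1$.

Apply Lemma 4(a) to $e$. It follows that the right side of (12) has an expansion in $H_1+H_2+H_3$ modulo $\mathcal O_{r+1-n}$. Its terms in $H_l$ have order at least $l\beta-n$ for $k=0$, and at least $l\beta-n+1$ for $k\ge1$. Only $\Lambda\rho^{(k)}$ contributes at these lowest orders, because the last operator in (12) lowers orders by at most $n-1$.

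All these orders are positive, so (10) lets us invert $A$ term by term. Subtract the resulting terms from $\rho^{(k)}$. By Lemma 4(b), the difference lies in $\mathcal O_{r+1}$. Finitely many steps, the last one taken from $r=3\beta+1$, give the expansion.

Comparing the lowest orders in (12) gives
$$Az_1=-c_{d,\alpha}|x|^{-d-\alpha},\qquad Az_2=\Lambda_*z_1,$$
together with (11). In particular each $z_l$ is radial and nonzero. ∎

### S4. Proof for Theorem 1

**Part 1.** By Lemma 1 the common tail determines $\beta=\alpha+n$. Since $n$ is even and $0<\alpha<2$, it determines both $\alpha$ and $m$.

From now on put $w_k=\rho^{(k)}-\tilde\rho^{(k)}$. By hypothesis $w_0$ has compact support.

**Part 2.** Suppose that $Q=P-\tilde P$ is nonzero, with leading part $Q_q$ of degree $q\le m$. The two snapshots have the same expansion, so $z_l=\tilde z_l$. Outside a ball,
$$w_1=-\Lambda w_0-\nabla\cdot(Q\rho^{(0)}). \tag{13}$$
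By Lemma 4(a), the expansion of $\Lambda w_0$ lies in $H_1$ to every order.

First let $q\ge1$. Compare the terms of order $2\beta+1-q$ in $H_2$ on both sides of (13). The left side has none, so
$$\nabla\cdot\big(|x|^{-d-2\beta}Q_q\big)=0.$$
Write $Q_q=\nabla W$ with $W$ homogeneous of degree $q+1$. In polar coordinates the equation becomes
$$\Delta_{\mathbb S^{d-1}}W=(q+1)(2\beta+1-q)\,W,$$
where the left side is zero for $d=1$. The coefficient on the right is positive, while the spherical Laplacian is nonpositive. Hence $W=0$, a contradiction.

So $Q$ is a constant vector, and $A=\tilde A$. Now (13) gives
$$y_l-\tilde y_l=-Q\cdot\nabla z_l\qquad(l=2,3).$$
Using (11) for both models,
$$A(Q\cdot\nabla z_3)=\Lambda_*(Q\cdot\nabla z_2)=Q\cdot\nabla(Az_3).$$
Evaluate both ends with (10), using that $z_3$ is a nonzero multiple of $|x|^{-d-3\beta}$. Since $Q\neq0$, we obtain
$$(3\beta+1-n)(d+3\beta)=(3\beta-n)(d+3\beta-n).$$
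Each factor on the left exceeds the corresponding positive factor on the right. This contradiction proves $P=\tilde P$.

**Part 3.** By Lemma 1 the $w_k$ are finite measures. By (2) they satisfy the recursion of Lemma 3 with
$$F_k=-\nabla\cdot\big(g\rho^{(k)}-\tilde g\tilde\rho^{(k)}\big).$$
Hence $w_k=0$ and $F_k=0$ for all $k$, which are the two asserted identities.

Suppose that $b-\tilde b=\nabla U$. Test $F_0=0$ against a function in $C_c^\infty$ that equals $U$ near $\operatorname{supp}(g-\tilde g)$. This gives $\rho_T(|b-\tilde b|^2)=0$. Since $\rho_T$ has full support, $b=\tilde b$. ∎

### S5. Proof for Proposition 1

**Interior regularity.** For $\eta\in C_c^\infty(\mathbb R^d\times(0,\infty))$,
$$(\partial_t+\Lambda)(\eta\rho)=(\partial_t\eta)\rho+[\Lambda,\eta]\rho-\eta\nabla\cdot(b\rho).$$
Suppose that every such localization of $\rho$ lies in $L^2_tH^s_x$. This holds for $s<-d/2$, because the $\rho_t$ are probability measures.

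The commutator has order $\alpha-1$, and the part of $\rho$ away from $\operatorname{supp}\eta$ contributes a term that is smooth in $x$. So the right side lies in $L^2_tH_x^{s-1}$. Duhamel's formula on the Fourier side gives $\eta\rho\in L^2_tH_x^{s+\alpha-1}$. Since $\alpha>1$, iteration gives $\eta\rho\in H^1_tH^s_x$ for every $s$.

**Analyticity.** We use Angenent's parameter trick [19] with localized translations [20]. Suppose that $g=0$ on $B(x_0,3r)$. Choose $\eta\in C_c^\infty(\mathbb R^d)$ equal to $1$ on this ball, and $b_1\in C_c^\infty$ equal to $b$ on $\operatorname{supp}\eta$. On $I=[T/2,T]$, the function $u=\eta\rho$ solves
$$\partial_tu+\Lambda u+\nabla\cdot(b_1u)=f,\qquad f=[\Lambda,\eta]\rho+(b\cdot\nabla\eta)\rho\in L^2(I\times\mathbb R^d).$$
On $B(x_0,2r)$,
$$f(x,t)=c_{d,\alpha}\int(1-\eta(x'))\,|x-x'|^{-d-\alpha}\,\rho_t(dx').$$
This extends holomorphically in $x$ to a complex neighborhood, with a bound uniform in $t$.

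Take $\chi\in C_c^\infty(B(x_0,r))$ equal to $1$ near $x_0$. For small $y\in\mathbb R^d$ put
$$\theta(x)=x+(t-T/2)\chi(x)y,\qquad J=\det\nabla\theta,\qquad u_y=J\,(u\circ\theta).$$
A change of variables gives
$$\partial_tu_y+\mathcal A_y(t)u_y=J\,(f\circ\theta),\qquad u_y(T/2)=u(T/2),$$
where
$$\begin{aligned}\langle\mathcal A_yw,v\rangle={}&\frac{c_{d,\alpha}}2\iint\frac{\big(\frac wJ(x)-\frac wJ(x')\big)\big(v(x)-v(x')\big)}{|\theta(x)-\theta(x')|^{d+\alpha}}\,J(x)J(x')\,dx\,dx'\\&-\int w\,\big[(\nabla\theta)^{-1}(b_1\circ\theta-\chi y)\big]\cdot\nabla v\,dx.\end{aligned}$$

The ratio $|\theta(x)-\theta(x')|^2/|x-x'|^2$ is a polynomial in $y$ with bounded coefficients and constant term $1$. The functions $J$, $\nabla\theta$ and $b_1\circ\theta=b_1+P\circ\theta-P$ are polynomials in $y$ with coefficients in $C_b^\infty$. Also, $\nabla$ maps $H^{\alpha/2}$ into $H^{-\alpha/2}$ because $\alpha>1$. Therefore $\mathcal A_y(t):H^{\alpha/2}\to H^{-\alpha/2}$ extends holomorphically to small complex $y$, uniformly in $t$. The right side $J(f\circ\theta)$ extends holomorphically with values in $L^2(I\times\mathbb R^d)$.

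The operator $\mathcal A_0$ satisfies
$$\operatorname{Re}\langle\mathcal A_0w,\bar w\rangle\ge c\|w\|^2_{H^{\alpha/2}}-C\|w\|_{L^2}^2.$$
By Lions' theorem [21, Chapter 3], the map $w\mapsto(\partial_tw+\mathcal A_0w,\;w(T/2))$ is an isomorphism
$$L^2(I;H^{\alpha/2})\cap H^1(I;H^{-\alpha/2})\longrightarrow L^2(I;H^{-\alpha/2})\times L^2,$$
and the space on the left embeds in $C(I;L^2)$. A Neumann series now shows that $y\mapsto u_y(T)\in L^2$ extends holomorphically near $y=0$.

Near $x_0$ we have $u_y(x,T)=\rho_T(x+Ty/2)$. Cauchy's estimates give $\|\partial^\mu\rho_T\|_{L^2}\le C^{|\mu|+1}\mu!$ on a neighborhood of $x_0$. Analyticity follows by Sobolev embedding. ∎

The window statement in Corollary 1 follows because the exterior of a ball is connected for $d\ge2$.

### S6. Proof for the Uniqueness Part of Theorem 2

Put $F_s(\xi)=i\xi\cdot\rho_s\big(e^{i\xi\cdot x}b(x,s)\big)$. Itô's formula gives
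$$\hat\rho_t=e^{-t\Psi}\hat\rho_0+\int_0^te^{-(t-s)\Psi}F_s\,ds. \tag{14}$$
Replace $\Psi$ by a free variable, and define
$$\Phi(\xi,\zeta)=\hat\nu(\xi)\Big(e^{-T\zeta}\hat\rho_0(\xi)+\int_0^Te^{-(T-s)\zeta}F_s(\xi)\,ds\Big).$$
The exponential bounds make $\Phi$ holomorphic on $\{|\operatorname{Im}\xi|<c'\}\times\mathbb C$ for some $c'>0$. The measure $h=\nu*(\rho_T-\tilde\rho_T)$ has compact support, and for real $\xi$
$$\Phi(\xi,\Psi(\xi))-\tilde\Phi(\xi,\tilde\Psi(\xi))=\hat h(\xi). \tag{15}$$
Let $H(\xi,\zeta)=\Phi(\xi,\zeta)-\tilde\Phi(\xi,\zeta)-\hat h(\xi)$.

**The noise.** We may assume $\alpha\le\tilde\alpha$. Since $\partial_\zeta\Phi(0,0)=\partial_\zeta\tilde\Phi(0,0)=-T$, equation (15) gives
$$H(\xi,0)=T\big(\Psi(\xi)-\tilde\Psi(\xi)\big)+o(|\xi|^\alpha).$$
So the limit of $r^{-\alpha}H(r\xi,0)$ as $r\downarrow0$ exists. It equals $T\Psi$ if $\alpha<\tilde\alpha$, and $T(\Psi-\tilde\Psi)$ if $\alpha=\tilde\alpha$.

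Because $H$ is analytic and $0<\alpha<2$, this limit must be zero or linear in $\xi$. It is even, so it is zero. Hence $\alpha=\tilde\alpha$ and $\Psi=\tilde\Psi$.

**The marginals.** Now $H(\xi,\Psi(\xi))=0$. Expand $H=\sum_{j,l}p_{j,l}(\xi)\zeta^l$ at the origin, with $p_{j,l}$ a homogeneous polynomial of degree $j$. Replace $\xi$ by $r\xi$ and compare powers of $r$. For each $\gamma$ we obtain the finite relation
$$\sum_{j+l\alpha=\gamma}p_{j,l}(\xi)\,\Psi(\xi)^l=0.$$
If $\Psi$ is not algebraic, all $p_{j,l}$ vanish, and so $H\equiv0$. For irrational $\alpha$, each such sum has at most one term. The same argument applied to a polynomial $H$ therefore shows that $\Psi$ is not algebraic in that case.

Fix a real $\xi$ with $\hat\nu(\xi)\ne0$. Such points are dense, since $\hat\nu$ is analytic. The function $\zeta\mapsto H(\xi,\zeta)/\hat\nu(\xi)$ is the Laplace transform of the following measure on $[0,T]$:
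$$(\hat\rho_0-\hat{\tilde\rho}_0)(\xi)\,\delta_T+(F_{T-\tau}-\tilde F_{T-\tau})(\xi)\,d\tau-\frac{\hat h(\xi)}{\hat\nu(\xi)}\,\delta_0.$$
This measure is zero, so its atoms and its density vanish separately. By continuity, $\rho_0=\tilde\rho_0$ and $F_s=\tilde F_s$ for all $s$. Equation (14) gives $\rho_t=\tilde\rho_t$, and then $\nabla\cdot((b-\tilde b)\rho_t)=0$.

**The drift.** Suppose that $(b-\tilde b)(\cdot,t)=\nabla U$. Exponential decay makes $U$ bounded. Testing against cut-off mollifications of $U$ gives $\rho_t(|\nabla U|^2)=0$.

For $t>0$ the law $\rho_t$ has full support. Indeed, $X_t$ lies within $\varepsilon\|b\|_\infty$ of $X_{t-\varepsilon}+(L_t-L_{t-\varepsilon})$, and the independent stable increment has full support. By continuity, $b=\tilde b$ everywhere. ∎

### S7. A Counterexample for Algebraic Exponents

Suppose that $Q(\xi,\Psi(\xi))\equiv0$ with $Q\ne0$. Polynomial division gives a polynomial $Q_1$ with
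$$Q(\xi,\zeta)=(\zeta-\Psi(\xi))\,Q_1(\xi,\zeta,\Psi(\xi)).$$
Let $M$ be the Fourier multiplier with symbol $\Psi$. Since $-M$ generates a Lévy process, $M$ is real and preserves the class of smooth functions whose derivatives of all orders are integrable.

For the first model take $b=0$ and a standard Gaussian initial law. Its density $\rho_t$ is smooth and positive. Choose an open interval $I\subset(0,T)$ containing no observation time, and a nonzero $G\in C_c^\infty(\mathbb R^d\times I)$. Define
$$J=\operatorname{Re}\,Q(i\nabla,-\partial_t)\nabla G,\qquad w=\operatorname{Re}\,Q_1(i\nabla,-\partial_t,M)\Delta G.$$
Then $J$ is smooth and compactly supported, $w$ vanishes for $t\notin I$, and
$$\partial_tw+Mw+\nabla\cdot J=0.$$
A nonzero constant-coefficient differential operator is injective on $C_c^\infty$. After replacing $G$ by $iG$ if necessary, we therefore have $\nabla\cdot J\ne0$, and so $w\ne0$.

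For small $\varepsilon>0$, the function $\tilde\rho=\rho+\varepsilon w$ is positive near $\operatorname{supp}J$. Put $\tilde b=\varepsilon J/\tilde\rho$ there, and $\tilde b=0$ elsewhere. This drift is smooth and compactly supported, and
$$\partial_t\tilde\rho+M\tilde\rho+\nabla\cdot(\tilde b\tilde\rho)=0.$$
For terminal data in $C_c^\infty$, the backward Kolmogorov equation with drift $\tilde b$ has a solution with bounded derivatives. Pairing this solution with $\tilde\rho$ shows that $\tilde\rho_t$ is the marginal law of the SODE with drift $\tilde b$ and initial law $\rho_0$.

The two models have equal marginals for all $t\notin I$, and different marginals at some time in $I$.

Finally, let $\Psi=|\xi|^\alpha$ with $\alpha=2p/q$. Take $Q=\zeta^q-|\xi|^{2p}$, and take $G$ real and radial in $x$. Then $\tilde b$ is a radial vector field, hence a gradient. ∎
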